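# Exact semidefinite relaxations of linear order for tensor Z-eigenvalue complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the complementarity Z-eigenvalues of a real tensor of order $m\ge2$ and dimension $n$. Zeng's semidefinite method computes them when there are finitely many, at an unspecified relaxation order. We reformulate the problem in $6n+5$ variables, with a penalty weight as an additional unknown of the semidefinite program. We prove that the resulting sum of squares relaxation of order $(8n+3)(2m+5)$ is exact for every tensor. Finitely many such programs, solved exactly, give the whole spectrum, including any intervals in it. A change of formulation is necessary. For $m,n\ge5$, the original relaxations can be inexact up to order $(m-2)^{n-4}$ although the spectrum is finite. For an infinite spectrum they can be inexact at every order.

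**Keywords** Complementarity Z-eigenvalue · Semidefinite relaxation · Finite convergence · Relaxation order

**Mathematics Subject Classification** 15A18 · 14P10 · 90C22

## 1 Introduction

For $m\ge2$, write $T^m(\mathbb R^n)$ for the space of real tensors $\mathcal A=(a_{i_1\cdots i_m})$ of order $m$ and dimension $n$. For $x\in\mathbb R^n$, put

$$
(\mathcal Ax^{m-1})_i:=\sum_{i_2,\dots,i_m}a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m},\qquad \mathcal Ax^m:=x^T\mathcal Ax^{m-1}.
$$

Every $n$-tuple of forms of degree $m-1$ equals $\mathcal Ax^{m-1}$ for some $\mathcal A$.

Ling, He and Qi [10] extended the eigenvalue complementarity problem from matrices to tensors. Fan, Nie and Zhou [4] solved it by Lasserre's relaxations [9] and proved finite convergence for generic tensors. Related methods for ordinary tensor eigenvalues are due to Cui, Dai and Nie [3] and to Nie and Zhang [14]. Zeng [18] treated the following version.

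**Definition 1.1** A real number $\lambda$ is a *complementarity Z-eigenvalue* (*CZ-eigenvalue*) of $\mathcal A$, with *CZ-eigenvector* $x$, if

$$
0\le x\perp(\lambda x-\mathcal Ax^{m-1})\ge0,\qquad x^Tx=1.
$$

The set of CZ-eigenvalues is denoted by $Z(\mathcal A)$, and its least element by $\lambda_1$.

With $\circ$ the componentwise product, let

$$
f:=\mathcal Ax^m,\quad w:=fx-\mathcal Ax^{m-1},\quad h:=(x\circ w,\ x^Tx-1),\quad g:=(x,w). \tag{1.1}
$$

The CZ-eigenvectors form the set $K=\{h=0,\ g\ge0\}$, and $Z(\mathcal A)=f(K)$. Thus $Z(\mathcal A)$ is a finite union of points and compact intervals. Intervals do occur [18, Example 1.2].

The main theorem of [18] concerns the relaxations of $\min_Kf$. It gives asymptotic convergence in general, and finite convergence when $Z(\mathcal A)$ is finite. The order is not bounded. The certificates use all products of the $2n$ inequalities, and each further eigenvalue needs a step size smaller than an unknown gap.

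Explicit orders are known in related settings. Hua and Qu [7] obtained an order linear in the sum of the degrees for $n$ equations in $n$ variables with no complex solution at infinity. Mai [12] treated objectives that take finitely many values on the feasible set. His orders come from the effective Positivstellensatz of Lombardi, Perrucci and Roy [11] and are towers of exponentials.

We remove the finiteness assumption and obtain an order linear in $mn$, by passing to an explicit formulation in $6n+5$ variables.

* For **every** tensor, the new relaxation is exact at order $(8n+3)(2m+5)$, and its optimum is attained. It has two semidefinite blocks, of size $m^{O(n)}$. Programs of this size determine all of $Z(\mathcal A)$ and an eigenvector for any given eigenvalue, without a step size or a rank condition (Theorem 3.3).
* No analysis of the original relaxations can give such a result. For $m,n\ge5$, they may need an order above $(m-2)^{n-4}$ even when $Z(\mathcal A)$ is finite (Theorem 4.1). When it is infinite, they may never be exact (Example 4.2).

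Our construction uses several known ideas. Deforming a polynomial by pure powers and taking limits of its critical points is a standard tool of symbolic computation [1, 2, 5], where it already gives singly exponential algorithms. Hanzon and Jibetean [6] used it in optimization. Jibetean and Laurent [8] solved one semidefinite program for each value of the deformation parameter, which gives the minimum in the limit. Gradient equations enter relaxations in [13], and sums of squares on finite varieties are built point by point in [15].

The new step is to make the parameter a variable and to bound the poles of a certificate over Laurent series. Truncating that certificate replaces the limit by one exact program. The familiar device of repeated powering then keeps its order linear.

Section 2 collects the tools. Section 3 gives the relaxations and proves their exactness. Section 4 contains the lower bound and two examples, and Section 5 concludes.

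## 2 Preliminaries

Let $\mathbb R[y]_k$ be the space of polynomials of degree at most $k$ in the variables $y$. We abbreviate "sum of squares" to SOS. For tuples $h$ and $g$, define

$$
I_{2k}(h):=\Big\{\sum_i\psi_ih_i:\deg(\psi_ih_i)\le2k\Big\},
$$

$$
Q_k(g):=\Big\{\sigma_0+\sum_j\sigma_jg_j:\ \sigma_j\text{ SOS},\ \deg\sigma_0\le 2k,\ \deg(\sigma_jg_j)\le2k\Big\}.
$$

The cone $Pr_k(g)$ is defined like $Q_k(g)$, with all products of distinct $g_j$ as generators. Membership in $I_{2k}(h)+Q_k(g)$ is a semidefinite constraint.

For the data (1.1), the SOS relaxation of [18] has the value

$$
\eta_k:=\sup\{\gamma:f-\gamma\in I_{2k}(h)+Pr_k(g)\}.
$$

The moment relaxation of [18] uses the moment matrix and the localizing matrices of $h$ and $g$. Denote its value by $\rho_k$. Let $\mathscr L$ be a linear functional with $\mathscr L(1)=1$. If $\mathscr L\ge0$ on $I_{2k}(h)+Q_k(g)$, then $\rho_k\le\mathscr L(f)$. If $\mathscr L\ge0$ on $I_{2k}(h)+Pr_k(g)$, then also $\eta_k\le\mathscr L(f)$.

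The next two lemmas are standard.

**Lemma 2.1** *Let $R>0$ and $r\in\mathbb R[y]_{2k}$. Then $M+r\in Q_k(R-\|y\|^2)$ for all large $M$.*

*Proof* We have $R-y_i^2\in Q_1(R-\|y\|^2)$ and

$$
R^{j+1}-y_i^2y^{2\alpha}=R(R^j-y^{2\alpha})+y^{2\alpha}(R-y_i^2).
$$

By induction, $R^{|\alpha|}-y^{2\alpha}\in Q_k(R-\|y\|^2)$ for $|\alpha|\le k$. Now apply $\pm2y^{\alpha+\beta}=(y^\alpha\pm y^\beta)^2-y^{2\alpha}-y^{2\beta}$ to each term of $r$. □

**Lemma 2.2** *Let $g_0=1,g_1,\dots,g_l$ and $f$ be polynomial functions on a sphere, with all $g_j$ nonnegative at some common point. Suppose that $\sum\sigma_jg_j=0$, with SOS functions $\sigma_j$, forces all $\sigma_j=0$. Suppose also that $f$ is not of the form $\sum\sigma_jg_j$. Then for each $k$ there is a linear functional on the polynomial functions with*

$$
\mathscr L(1)=1,\qquad\mathscr L(f)<0,\qquad\mathscr L(g_jq^2)\ge0\quad(0\le j\le l,\ \deg q\le k).
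$$

*Proof* Use Gram matrices in a basis of the polynomial functions of degree at most $k$. The cone $\{\sum\sigma_jg_j:\deg\sigma_j\le2k\}$ is then a linear image of a product of semidefinite cones, and the kernel meets that product only at zero. Hence the image is closed and can be strictly separated from $f$. Add a small multiple of evaluation at the common point to the separating functional, and normalize. □

We also use the following classical facts about Puiseux series.

* An extension of $\mathbb C((t))$ of degree $q$ is $\mathbb C((t^{1/q}))$.
* A Puiseux series algebraic over $\mathbb C(t)$ converges for small $t\ne0$.
* A finite extension of $\mathbb R((\tau))$ either contains $\sqrt{-1}$ or equals $\mathbb R((\pi))$ with $\tau=\pm\pi^e$.
* A series in $\mathbb R((\pi))$ is a square if its lowest term has an even exponent and a positive coefficient.

We write $v$ for the order of a series, normalized by $v(t)=1$. The order of a vector is the least order of its entries.

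## 3 Computing the whole CZ-spectrum

The conditions $x_i\ge0$, $w_i\ge0$, $x_iw_i=0$ are equivalent to $x_iw_i=0$, $x_i+w_i\ge0$. Put $z=(x,u)\in\mathbb R^{2n}$ and

$$
P:=(x^Tx-1)^2+\|x\circ w\|^2+\|x+w-u\circ u\|^2. \tag{3.1}
$$

The real zero set $Y$ of $P$ projects onto $K$, so $f(Y)=Z(\mathcal A)$. On the unit sphere, $-w$ is the tangential component of $\mathcal Ax^{m-1}$, so $\|w\|\le\|\mathcal A\|_F$. On $Y$ we have $\|z\|^2=1+\sum_i(x_i+w_i)$. Set

$$
\nu:=2n,\qquad d:=2m+5,\qquad R:=2+n(1+\|\mathcal A\|_F).
$$

These data satisfy the following assumption, which is all that Lemma 3.1 and Proposition 3.2 use.

**Assumption A** We have $\nu\ge2$, $R>0$, and $d\ge7$ is odd. The polynomials $P,f\in\mathbb R[z_1,\dots,z_\nu]$ have degree at most $d$. The polynomial $P$ is SOS, and $\|z\|^2<R$ on its real zero set $Y$, which may be empty.

### 3.1 The smallest CZ-eigenvalue

Consider the deformation

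$$
F_t(z):=P(z)+tf(z)+t^2\sum_{i=1}^\nu\Big(\frac{z_i^{d+1}}{d+1}-z_i\Big).
$$

Its gradient $G$ has the entries

$$
G_i(z,t)=\partial_iP+t\,\partial_if+t^2(z_i^d-1). \tag{3.2}
$$

Let $J:=2\nu+3$, and introduce variables $\tau_0,\dots,\tau_J,s$. There are now $3\nu+5$ variables. Define

$$
H:=\big(G(z,\tau_{\nu+1}),\ \tau_0^d-\tau_1,\ \dots,\ \tau_{J-1}^d-\tau_J,\ s\tau_J-1\big),
$$

$$
b:=R-\|z\|^2-\sum_{j=0}^J\tau_j^2 .
$$

The last $J+1$ equations of $H=0$ are parametrized by

$$
\tau_j=\tau^{d^j},\qquad s=\tau^{-d^J},\qquad\tau\ne0. \tag{3.3}
$$

The deformation parameter is then $t=\tau^\kappa$, where $\kappa:=d^{\nu+1}$ is odd. All our programs use the cone

$$
C_k(P,f):=\big\{\varphi\in\mathbb R[z]_d:\ \varphi+M(P+\tau_0^2)\in I_{2k}(H)+Q_k(b)\text{ for some }M\ge0\big\}. \tag{3.4}
$$

The unknown $M$ enters linearly. Membership is therefore a semidefinite constraint with two blocks, whose data are read off from $P$, $f$ and $R$. For the smallest eigenvalue we solve

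$$
\max\ \gamma\quad\text{s.t.}\quad f-\gamma\in C_k(P,f). \tag{3.5}
$$

To analyze it, let $X$ be the set of points of $Y$ that are limits of real solutions of $G(z,t_j)=0$ for some sequence of nonzero reals $t_j\to0$. This set is used only in the proofs. Put $\Delta:=d^\nu$.

The equations $G=0$ can be written as

$$
z_i^d=1-t^{-1}\partial_if-t^{-2}\partial_iP,\qquad i=1,\dots,\nu. \tag{3.6}
$$

The right sides have degree less than $d$ in $z$, and the left sides are pairwise coprime. Hence the quotient $B$ of $\mathbb R[t^{-1}][z]$ by (3.6) is free over $\mathbb R[t^{-1}]$, with the basis $z^\alpha$, $0\le\alpha_i<d$.

Let $\Theta=(\operatorname{Tr}z^{\alpha+\beta})$ be the trace matrix in this basis. At $t^{-1}=0$, the system $z_i^d=1$ has $\Delta$ simple solutions. So $\det\Theta$ is a nonzero polynomial in $t^{-1}$, and

$$
v(\det\Theta)\le0. \tag{3.7}
$$

In particular, (3.6) has $\Delta$ distinct Puiseux solutions $\zeta(t)$. Each converges and has its entries in some $\mathbb C((t^{1/q}))$ with $q\le\Delta$. If $v(\zeta)<0$, then (3.6), applied to an entry of least order, gives $d\,v(\zeta)\ge-2+(d-1)v(\zeta)$. Thus every solution satisfies

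$$
v(\zeta)\ge-2. \tag{3.8}
$$

**Lemma 3.1** *Under Assumption A, $|X|\le\Delta$, and $f(X)$ contains every boundary point of $f(Y)$. In particular, $X$ is empty if and only if $Y$ is empty.*

*Proof* For small $t\ne0$, all solutions of $G=0$ are values of the $\Delta$ Puiseux solutions. So each point of $X$ is the constant term of one of them, and $|X|\le\Delta$.

The set $f(Y)$ is a finite union of points and compact intervals. Let $\mu=f(z^*)$, with $z^*\in Y$, be the left endpoint of a component. Choose $\varepsilon>0$ with $[\mu-\varepsilon,\mu)\cap f(Y)=\emptyset$. For $t>0$, let $z_t$ minimize $F_t$ on the compact set

$$
D=\{z:\|z\|^2\le R,\ f(z)\ge\mu-\varepsilon\}.
$$

Comparison with $z^*$ gives a constant $C$ such that

$$
P(z_t)+t\big(f(z_t)-\mu\big)\le Ct^2.
$$

Hence $P(z_t)\le\varepsilon t+Ct^2$ and $f(z_t)\le\mu+Ct$. Any accumulation point $\bar z$ as $t\to0$ therefore lies in $Y$ and has $f(\bar z)=\mu$. It is interior to $D$. So $G(z_t,t)=0$ along a sequence converging to $\bar z$, and $\bar z\in X$.

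Replacing $(f,t)$ by $(-f,-t)$ leaves $G$ unchanged. This gives the right endpoints. □

### 3.2 The remaining CZ-eigenvalues

Suppose that an eigenvalue $\mu_i$ has been found. To find the next value, we solve

$$
\max\ \gamma\quad\text{s.t.}\quad(f-\mu_i)(f-\gamma)\in C_k(P,f). \tag{3.9}
$$

The polynomial in the constraint is affine in $\gamma$ and has degree at most $2m\le d$. To decide whether a number $c$ lies outside $Z(\mathcal A)$, we test whether

$$
-1\in C_k\big(P+(f-c)^2,\ f\big). \tag{3.10}
$$

The next proposition governs all three programs.

**Proposition 3.2** *Let Assumption A hold, and let $\varphi\in\mathbb R[z]_d$.*

(i) *If $\varphi\in C_k(P,f)$ for some $k$, then $\varphi\ge0$ on $X$.*

(ii) *If $\varphi\ge0$ on $X$, then $\varphi\in C_k(P,f)$ for every $k\ge k^*:=(4\nu+3)d$.*

*Proof* (i) Let $z^{(j)}\to\bar z\in X$, where $G(z^{(j)},t_j)=0$ and $0\ne t_j\to0$. Define the other variables by (3.3), with $\tau$ the real $\kappa$-th root of $t_j$. These points satisfy $H=0$, and $b>0$ for large $j$. So $\varphi+M(P+\tau_0^2)$ is nonnegative at them. In the limit, $\varphi(\bar z)\ge0$.

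(ii) We construct a certificate over Laurent series, bound its poles, truncate it, and rewrite it in the new variables.

*Step 1: a certificate over Laurent series.* Put $t=\tau^\kappa$ and $\widehat B:=B\otimes_{\mathbb R[t^{-1}]}\mathbb R((\tau))$. Since $\det\Theta\ne0$, this algebra is a product of finite field extensions of $\mathbb R((\tau))$. In each factor, the image $\zeta$ of $z$ is one of the Puiseux solutions, up to an embedding in the algebraic closure.

Call a factor $\mathbb R((\pi))$ *bounded* if $v(\zeta)\ge0$. In that case let $\bar z\in\mathbb R^\nu$ be the constant term of $\zeta$. Small real values $\pi\ne0$ give real solutions of $G=0$ tending to $\bar z$. Thus either $P(\bar z)>0$ or $\bar z\in X$. Choose $M_1\ge0$ such that $\varphi(\bar z)+M_1P(\bar z)>0$ for each of the finitely many bounded factors with $P(\bar z)>0$. Set

$$
a:=\varphi+M_1P+\tau^2 .
$$

By (3.8), $v(a)\ge-2d$ in every factor. There are three cases.

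* **The factor is real and bounded.** If $\varphi(\bar z)+M_1P(\bar z)>0$, then $a$ has a positive constant term and is a square. Otherwise $\bar z\in X$ and $\varphi(\bar z)=P(\bar z)=0$. In that case
$$
v(\zeta-\bar z)\ge1/\Delta>2/\kappa=v(\tau^2).
$$
So $a/\tau^2$ has constant term 1, and $a$ is again a square.

* **The factor is real and not bounded.** Then $\|\zeta\|^2-R=c^2$ for some $c$ with $v(c)<0$, and
$$
a=\Big(\frac{a+1}2\Big)^2+(R-\|\zeta\|^2)\Big(\frac{a-1}{2c}\Big)^2 .
$$

* **The factor contains $\sqrt{-1}$.** Then
$$
a=\Big(\frac{a+1}2\Big)^2+\Big(\sqrt{-1}\,\frac{a-1}2\Big)^2 .
$$

Combining the factors, we get $q_1,q_2,q_3\in\widehat B$, of order at least $-2d$ in every factor, with

$$
a=q_1^2+q_2^2+(R-\|z\|^2)q_3^2. \tag{3.11}
$$

*Step 2: the poles.* Write $q_j=\sum_\alpha c_{j\alpha}z^\alpha$ in the monomial basis. The coefficients solve

$$
\Theta\,(c_{j\alpha})_\alpha=\big(\operatorname{Tr}(q_jz^\beta)\big)_\beta .
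$$

A trace is the sum of the values at the $\Delta$ Puiseux solutions. By (3.8), all entries of $\Theta$ and of the right side have order at least $-4\nu d$. Cramer's rule and (3.7) give $v(c_{j\alpha})\ge-4\nu d\Delta$. Equivalently,

$$
c_{j\alpha}\in\tau^{-N}\mathbb R[[\tau]],\qquad N:=4\nu d\Delta\kappa=4\nu d^{2\nu+2}.
$$

*Step 3: truncation.* Regard $q_j$ as the polynomial $\sum_\alpha c_{j\alpha}z^\alpha$. Obtain $\tilde q_j$ by deleting all terms whose $\tau$-exponent is at least $2N+2$. Put

$$
E:=a-\tilde q_1^2-\tilde q_2^2-(R-\|z\|^2)\tilde q_3^2\in\mathbb R[\tau,\tau^{-1}][z].
$$

Its degree in $z$ is at most $2\nu d$, and its $\tau$-exponents lie in $[-2N,4N+2]$. By (3.11), it is congruent modulo (3.6) to

$$
E':=(q_1^2-\tilde q_1^2)+(q_2^2-\tilde q_2^2)+(R-\|z\|^2)(q_3^2-\tilde q_3^2).
$$

The polynomial $E'$ also has degree at most $2\nu d$ in $z$. Factoring the differences of squares shows that all its $\tau$-exponents are at least $N+2$.

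Reduce $E$ and $E'$ by (3.6). Each substitution lowers the $z$-degree of a term, and lowers its $\tau$-exponent by an amount between $0$ and $2\kappa$. The total loss is at most $4\nu d\kappa\le N$. The two remainders coincide, since the $z^\alpha$ form a basis. The common remainder is thus a Laurent polynomial in $\tau$ whose exponents are all at least 2. Hence

$$
a=\tilde q_1^2+\tilde q_2^2+(R-\|z\|^2)\tilde q_3^2+\tau^2r+\sum_i\psi_iG_i(z,\tau^\kappa), \tag{3.12}
$$

with $r\in\mathbb R[\tau,z]$ and $\psi_i\in\mathbb R[\tau,\tau^{-1}][z]$. The $z$-degrees of $\tilde q_j$ and $r$ are at most $\nu(d-1)$, and those of $\psi_i$ are at most $2\nu d$. All $\tau$-exponents in these polynomials have absolute value at most $5N$.

*Step 4: rewriting.* Call a monomial in $\tau_0,\dots,\tau_J,s$ *reduced* if it is divisible neither by $s\tau_J$ nor by any $\tau_j^d$ with $j<J$. Every integer has a unique expansion

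$$
e=\sum_{j<J}e_jd^j+e_Jd^J,\qquad0\le e_j<d\ \ (j<J),\quad e_J\in\mathbb Z.
$$

So (3.3) maps the reduced monomials bijectively onto the powers $\tau^e$. If $|e|\le5N$, then $|e_J|\le20\nu/d+1\le\nu d$. The reduced monomial for $\tau^e$ then has degree at most $Jd+\nu d=(3\nu+3)d$. It does not involve $s$ when $e\ge0$.

Replace each power of $\tau$ in $\tilde q_j,r,\psi_i$ by its reduced monomial. This gives polynomials $\hat q_j,\hat r,\hat\psi_i$ with

$$
\deg\hat q_j,\ \deg\hat r\le k^*-2,\qquad\deg\big(\hat\psi_iG_i(z,\tau_{\nu+1})\big)\le(5\nu+4)d+2\le2k^*.
$$

The rules $\tau_j^d\to\tau_{j+1}$ and $s\tau_J\to1$ lower the degree and end in reduced monomials. Therefore a polynomial of degree at most $2k^*$ that vanishes identically under (3.3) lies in $I_{2k^*}(H)$. It now follows from (3.12) that, modulo $I_{2k^*}(H)$,

$$
\varphi+M(P+\tau_0^2)\equiv\hat q_1^2+\hat q_2^2+\Big(b+\sum_j\tau_j^2\Big)\hat q_3^2+(M-M_1)P+\tau_0^2(M-1+\hat r).
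$$

The polynomial $\hat r$ does not involve $s$. By Lemma 2.1, $M-1+\hat r\in Q_{k^*-1}(b)$ for large $M$. Since $P$ is SOS, the right side belongs to $Q_{k^*}(b)$ for large $M$. □

### 3.3 The algorithm and its exactness

We return to $f=\mathcal Ax^m$ and the polynomial $P$ in (3.1).

**Algorithm 3.1**

Step 0. Set $k:=(8n+3)(2m+5)$ and $i:=1$.

Step 1. Let $\mu_1$ be the optimal value of (3.5).

Step 2. Solve (3.9). If it is unbounded, set $p:=i$ and go to Step 3. Otherwise let $\mu_{i+1}$ be its optimal value, increase $i$ by one, and repeat Step 2.

Step 3. For each $i<p$, test (3.10) with $c=(\mu_i+\mu_{i+1})/2$. Return the union of $\{\mu_1,\dots,\mu_p\}$ and those intervals $[\mu_i,\mu_{i+1}]$ for which (3.10) fails.

**Theorem 3.3** *Let $m\ge2$, $n\ge1$, $\mathcal A\in T^m(\mathbb R^n)$ and $k=(8n+3)(2m+5)$. Assume that the semidefinite programs are solved exactly. Then:*

(i) *The set $Z(\mathcal A)$ is nonempty, and (3.5) attains the optimal value $\lambda_1$.*

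(ii) *Algorithm 3.1 returns $Z(\mathcal A)$ after at most $2(2m+5)^{2n}$ semidefinite programs. Every finite optimal value is attained.*

(iii) *If $Z(\mathcal A)$ is finite, then $\mu_1<\dots<\mu_p$ are exactly the CZ-eigenvalues.*

(iv) *For any $\lambda\in Z(\mathcal A)$, an associated CZ-eigenvector is obtained from $n$ further programs of the same order.*

*Each program has two semidefinite blocks, of size at most $\binom{k+6n+5}{6n+5}=m^{O(n)}$.*

*Proof* (i) Nonemptiness follows from the usual fixed point argument. For small $\varepsilon>0$, normalizing the positive part of $x+\varepsilon\mathcal Ax^{m-1}$ defines a continuous self-map of $\{x\ge0:\|x\|=1\}$. This set is homeomorphic to a simplex, so the map has a fixed point. There, $(x+\varepsilon\mathcal Ax^{m-1})_+=cx$ for some $c>0$, and $(c-1)/\varepsilon$ is a CZ-eigenvalue.

Since $k=(4\nu+3)d$, Proposition 3.2 gives

$$
C_k(P,f)=\{\varphi\in\mathbb R[z]_d:\varphi\ge0\text{ on }X\}. \tag{3.13}
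$$

By Lemma 3.1, $f(X)$ is a subset of $Z(\mathcal A)$ that contains its boundary and has at most $(2m+5)^{2n}$ elements. In particular, $\min f(X)=\lambda_1$. So $\gamma$ is feasible in (3.5) if and only if $\gamma\le\lambda_1$.

(ii) Suppose that $\mu_i$ is the $i$-th smallest element of $f(X)$. By (3.13), $\gamma$ is feasible in (3.9) if and only if

* $\gamma\le\mu$ for every $\mu\in f(X)$ above $\mu_i$, and
* $\gamma\ge\mu$ for every $\mu\in f(X)$ below $\mu_i$.

Thus (3.9) attains the next element of $f(X)$ if there is one, and is unbounded otherwise. Steps 1 and 2 therefore list $f(X)$.

The interval $(\mu_i,\mu_{i+1})$ contains no boundary point of $Z(\mathcal A)$. It is therefore contained in $Z(\mathcal A)$ or disjoint from it. The pair $(P+(f-c)^2,f)$ satisfies Assumption A. By Lemma 3.1 and Proposition 3.2, (3.10) holds if and only if $Y\cap\{f=c\}$ is empty, that is, $c\notin Z(\mathcal A)$. Since $\mu_1$ and $\mu_p$ are the extreme eigenvalues, Step 3 returns $Z(\mathcal A)$. The number of programs is $1+p+(p-1)=2p$.

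(iii) A finite subset of $\mathbb R$ equals its boundary, so $f(X)=Z(\mathcal A)$.

(iv) Put $P_0:=P+(f-\lambda)^2$. For $i=1,\dots,n$, let

$$
\xi_i:=\max\{\gamma:x_i-\gamma\in C_k(P_{i-1},x_i)\},\qquad P_i:=P_{i-1}+(x_i-\xi_i)^2.
$$

Each pair $(P_{i-1},x_i)$ satisfies Assumption A. As in (i), $\xi_i$ is the minimum of $x_i$ on the zero set of $P_{i-1}$. By induction, all these zero sets are nonempty. Hence $\xi\in K$ and $f(\xi)=\lambda$.

The bound on the block size is the number of monomials of degree at most $k$ in $6n+5$ variables. □

## 4 Comparison with the original relaxations

This section concerns the values $\eta_k$ and $\rho_k$ from Section 2. We first show that a finite spectrum can require an exponential order.

**Theorem 4.1** *Let $m,n\ge5$ and $N=(m-2)^{n-4}$. There is a tensor $\mathcal A\in T^m(\mathbb R^n)$ with exactly $N+1$ CZ-eigenvalues such that $\eta_k<\lambda_1$ and $\rho_k<\lambda_1$ at every relaxation order $k\le N$.*

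*Proof* Put $r=m-2$ and $\ell=n-4$. Define a polynomial $T$ of degree $r$ by

$$
T\Big(\frac{1+\cos\phi}2\Big)=\frac{1+\cos r\phi}2 .
$$

It maps $[0,1]$ into itself. Write $T^j$ for its $j$-th iterate. The equation $T^\ell(\theta^2)=1/2$ has exactly $N$ solutions $\theta_1<\dots<\theta_N$ in $[0,1]$, and all lie in $(0,1)$.

*The tensor.* Name the coordinates $x=(\theta,c,a,y_1,\dots,y_\ell,e)$, and let $S$ be their sum. For $\varepsilon>0$, define $\mathcal A$ by $\mathcal Ax^{m-1}=\theta^{m-2}x+U(x)$, where $U_\theta=U_c=0$ and

$$
\begin{aligned}
U_a&=\theta a^r\big(T(y_\ell/a)-\tfrac12\big),\\
U_{y_1}&=\theta S^{m-5}\big(a\theta^2-y_1\|x\|^2\big),\\
U_{y_{i+1}}&=\theta\big(a^rT(y_i/a)-a^{r-1}y_{i+1}\big)\qquad(1\le i<\ell),\\
U_e&=S^{m-3}\big(\varepsilon\|x\|^2-a\theta\big)+e^{m-1}.
\end{aligned}
$$

These are forms of degree $m-1$. At a CZ-eigenpair, $w=(\lambda-\theta^{m-2})x-U$.

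*The spectrum.* Suppose first that $\theta=0$. Then only $U_e$ can be nonzero. If a coordinate other than $e$ were positive, complementarity would give $\lambda=0$, and then $w_e<0$. So $x=(0,\dots,0,1)$. This is a CZ-eigenvector, with eigenvalue $1+\varepsilon$.

Suppose next that $\theta>0$. Then $\lambda=\theta^{m-2}$ and $w=-U$. The inequality $w_e\ge0$ gives $a\theta\ge\varepsilon$. Since $T\ge0$ on $[0,1]$, complementarity in $y_1,\dots,y_\ell$ gives successively $y_i=aT^{i-1}(\theta^2)$. Complementarity in $a$ then gives $T^\ell(\theta^2)=1/2$.

Conversely, fix a small $a_0>0$, independent of $\varepsilon$. Let $\Gamma_j$ be the compact arc of unit vectors with

$$
\theta=\theta_j,\quad a_0\le a\le2a_0,\quad y_i=aT^{i-1}(\theta_j^2),\quad e=0,\quad c>0.
$$

If $\varepsilon\le a_0\theta_1/2$, then $\Gamma_j\subseteq K$ and $w_e\ge a_0\theta_1/2$ on $\Gamma_j$. Hence

$$
Z(\mathcal A)=\{\theta_1^{m-2},\dots,\theta_N^{m-2},1+\varepsilon\},\qquad\lambda_1=\theta_1^{m-2}.
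$$

*A feasible functional.* Let $\mu$ be a fixed probability measure with support $\bigcup_j\Gamma_j$, and let $x^\circ=(0,1,0,\dots,0)$.

Suppose that a polynomial $q$ of degree less than $N$ vanishes on all $\Gamma_j$. It then vanishes on the ellipses containing these arcs, and so at the $2N$ points

$$
\Big(\theta_j,\ \pm\sqrt{1-\theta_j^2},\ 0,\dots,0\Big).
$$

On the unit circle of the $(\theta,c)$-plane, $q$ is a trigonometric polynomial of degree less than $N$. It must therefore vanish on this circle, and $q(x^\circ)=0$. By finite dimensionality, there is a constant $C$, independent of $\varepsilon$, with

$$
q(x^\circ)^2\le C\int q^2\,d\mu\qquad\text{whenever }\deg q<N. \tag{4.1}
$$

Fix $0<\omega<\lambda_1$, and define

$$
\mathscr L(q):=(1-\omega)q(x^\circ)+\omega\int q\,d\mu .
$$

We have $h(x^\circ)=0$, so $\mathscr L$ vanishes on $I_{2k}(h)$. The only nonzero entries of $g(x^\circ)$ are $c=1$ and $w_e=-\varepsilon$. Thus every product of distinct entries of $g$, except $w_e$ and $cw_e$, is nonnegative at $x^\circ$ and on the arcs.

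The two exceptional products equal $-\varepsilon$ at $x^\circ$. On the arcs they are bounded below by a constant $c_0>0$ independent of $\varepsilon$. In $Pr_k(g)$ with $k\le N$, they multiply only squares $q^2$ with $\deg q<N$. By (4.1), the value of $\mathscr L$ on such a term is at least

$$
(\omega c_0-\varepsilon C)\int q^2\,d\mu .
$$

Choose $\varepsilon$ small enough that $\varepsilon C\le\omega c_0$. Then $\mathscr L\ge0$ on $I_{2k}(h)+Pr_k(g)$. Finally, $f(x^\circ)=0$ and $f<1$ on the arcs, so $\mathscr L(f)\le\omega<\lambda_1$. □

For these tensors, an exact relaxation from [18] has a block of size at least $(N/n)^n$. This is $m^{\Omega(n^2)}$ for large $n$, compared with $m^{O(n)}$ in Theorem 3.3. The same tensors show that the output itself can have length $m^{\Omega(n)}$.

Theorem 3.1 of [18] states finite convergence for both $\eta_k$ and $\rho_k$. Its proof uses $\eta_k\le\rho_k$. This does not follow from duality, because only the SOS program contains the products of the inequalities. The next example shows that the statement about $\rho_k$ can fail. Its sign rule is the classical construction of a semiordering; see [16].

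**Example 4.1** Define $\mathcal A\in T^4(\mathbb R^4)$ by

$$
\mathcal Ax^3=x_1x_2\,x+(0,0,0,U)^T,\qquad U=x_1x_2(x_1+x_3).
$$

If a CZ-eigenvector has $(x_1,x_2,x_3)\ne0$, then $\lambda=x_1x_2$ and $w_4=-U\ge0$. This forces $\lambda=0$. The vector $(0,0,0,1)$ also has eigenvalue 0. Thus $Z(\mathcal A)=\{0\}$.

Restrict to the sphere $\{x_4=0,\ \|x\|=1\}$. There $h=0$, $f=x_1x_2$, and the nonzero entries of $g$ are $x_1,x_2,x_3,-U$. Expand polynomial functions at $(0,0,1,0)$ as power series in $x_1,x_2$. This expansion is injective. Order the monomials by degree, and then lexicographically.

Call a nonzero series *good* if the coefficient of its first term is negative when both exponents are odd, and positive otherwise. The series $1,x_1,x_2,x_3,-U$ are good. Sums of good series, and their products with nonzero squares, are good. The series $f=x_1x_2$ is not. Lemma 2.2 therefore gives $\rho_k<0=\lambda_1$ for every $k$.

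With an infinite spectrum, the products do not help either. The obstruction below is the local one used by Scheiderer [17].

**Example 4.2** Let $W=y_1^4y_2^2+y_1^2y_2^4+y_3^6-3y_1^2y_2^2y_3^2$ be the Motzkin form, which is nonnegative but not SOS. Put $y_i=x_i-x_4$, and define $\mathcal A\in T^8(\mathbb R^4)$ by $\mathcal Ax^7=Wx$.

On the unit sphere, $w=0$ and $f=W$. So $Z(\mathcal A)$ is an interval with least element 0, attained at $x^*=(1,1,1,1)/2$. The $y_i$ are local coordinates on the sphere at $x^*$, and all products of the $x_i$ are positive there.

A sum of these products with SOS weights can therefore vanish identically on the sphere only if all the weights do. If $f$ were such a sum, its terms of lowest degree at $x^*$ would express $W$ as an SOS. Lemma 2.2 gives $\eta_k<0$ and $\rho_k<0$ for every $k$.

In both examples, (3.5) attains the value $\lambda_1=0$ at the order given in Theorem 3.3.

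## 5 Conclusions

After an explicit reformulation in $6n+5$ variables, semidefinite relaxations of order $(8n+3)(2m+5)$ determine the CZ-spectrum of every tensor. The original formulation can require an exponential order for a finite spectrum, and can fail at every order for an infinite one.

These results concern exact solutions of semidefinite programs. We have not bounded the penalty weight $M$ or the conditioning of the programs, and we report no numerical experiments. The constants in the order have not been optimized.

## References

1. Basu, S., Pollack, R., Roy, M.-F.: Algorithms in Real Algebraic Geometry, 2nd edn. Springer, Berlin (2006)
2. Canny, J.: Generalised characteristic polynomials. J. Symb. Comput. **9**, 241–250 (1990)
3. Cui, C., Dai, Y., Nie, J.: All real eigenvalues of symmetric tensors. SIAM J. Matrix Anal. Appl. **35**, 1582–1601 (2014)
4. Fan, J., Nie, J., Zhou, A.: Tensor eigenvalue complementarity problems. Math. Program. **170**, 507–539 (2018)
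5. Grigoriev, D., Vorobjov, N.: Solving systems of polynomial inequalities in subexponential time. J. Symb. Comput. **5**, 37–64 (1988)
6. Hanzon, B., Jibetean, D.: Global minimization of a multivariate polynomial using matrix methods. J. Global Optim. **27**, 1–23 (2003)
7. Hua, Z., Qu, Z.: Exactness and effective degree bound of Lasserre's relaxation for polynomial optimization over finite variety. arXiv:2110.13766 (2021)
8. Jibetean, D., Laurent, M.: Semidefinite approximations for global unconstrained polynomial optimization. SIAM J. Optim. **16**, 490–514 (2005)
9. Lasserre, J.B.: Global optimization with polynomials and the problem of moments. SIAM J. Optim. **11**, 796–817 (2001)
10. Ling, C., He, H., Qi, L.: On the cone eigenvalue complementarity problem for higher-order tensors. Comput. Optim. Appl. **63**, 143–168 (2016)
11. Lombardi, H., Perrucci, D., Roy, M.-F.: An elementary recursive bound for effective Positivstellensatz and Hilbert's 17th problem. Mem. Amer. Math. Soc. **263**(1277) (2020)
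12. Mai, N.H.A.: Complexity for exact polynomial optimization strengthened with Fritz John conditions. arXiv:2205.11797 (2022)
13. Nie, J., Demmel, J., Sturmfels, B.: Minimizing polynomials via sum of squares over the gradient ideal. Math. Program. **106**, 587–606 (2006)
14. Nie, J., Zhang, X.: Real eigenvalues of nonsymmetric tensors. Comput. Optim. Appl. **70**, 1–32 (2018)
15. Parrilo, P.A.: An explicit construction of distinguished representations of polynomials nonnegative over finite sets. IfA Technical Report AUT02-02, ETH Zürich (2002)
16. Prestel, A., Delzell, C.N.: Positive Polynomials. Springer, Berlin (2001)
17. Scheiderer, C.: Sums of squares of regular functions on real algebraic varieties. Trans. Amer. Math. Soc. **352**, 1039–1069 (2000)
18. Zeng, M.: Tensor Z-eigenvalue complementarity problems. Comput. Optim. Appl. **78**, 559–573 (2021)
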